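# A Smoothness Threshold for the Feasible Directions Cutting Plane Method

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm FD_NS of Herskovits, Freire and Tanaka Fo minimizes a convex function from the interior of its epigraph, using cutting planes and linear systems only. Its convergence proof assumes that these systems stay uniformly nonsingular. We ask how smooth the function must be for this assumption to be unnecessary. The answer is a threshold at Hölder exponent 2/3. If the gradient is Hölder continuous with exponent $\nu>2/3$ and the level sets are bounded, the function values converge to the minimum. This holds in every dimension, for all weights and matrices that are bounded and bounded away from zero. For each $\nu<2/3$ we construct a convex function with $\nu$-Hölder gradient, in a dimension depending on $\nu$, together with such weights and matrices, for which the iterates converge to a point that is not a minimizer. The case $\nu=2/3$ is left open.

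**Keywords:** Convex optimization; Cutting planes; Feasible directions; Hölder continuity; Null steps

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{P}$$

where $f:\mathbb R^n\to\mathbb R$ is convex. Herskovits, Freire and Tanaka Fo [8] proposed an algorithm for (P), called FD_NS, that needs no quadratic programming subproblems; see also [9]. It keeps a point $(x,z)$ with $z>f(x)$, approximates the epigraph by cutting planes [11], and obtains a search direction from the two linear systems of the interior point algorithm FDIPA [7]. A trial point in the interior of the epigraph is accepted. Any other trial point gives a "null step" and a new plane. The technique has been extended to nonconvex problems in [4, 10].

The analysis in [8] assumes, in its Lemma 4.1, that the matrix of the linear systems stays uniformly nonsingular. The algorithm as stated does nothing to enforce this. The assumption is restrictive even for differentiable $f$, because two planes that are almost active at the iterate are then almost parallel. So we ask: *how smooth must $f$ be for FD_NS to converge without this assumption?*

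For proximal bundle methods [5, 12] and universal gradient methods [14], the Hölder exponent $\nu$ of $\nabla f$ affects only the speed of convergence. For FD_NS it decides whether convergence is guaranteed. Under bounded level sets and the bounds on weights and matrices required in [8], we prove the following.

- If $\nu>2/3$, every run converges to the optimal value. The same holds for a class of nonsmooth functions that contains all norms (Theorem 4.3).
- If $\nu<2/3$, then for any values of the four parameters of FD_NS there are a function and a run converging to a point with nonzero gradient (Theorem 5.5). The dimension, the weights and the matrices are chosen together with the function.

In outline, the exponent arises as follows. Up to logarithms, at most $\varepsilon^{-1/2}$ consecutive null steps can occur while the rate of descent exceeds $\varepsilon$. That many planes can reduce the rate to $\varepsilon$ if their gradients differ from $\nabla f(x)$ by about $\varepsilon$ and they pass about $\varepsilon^{5/2}$ below the iterate. Hölder continuity permits such planes when $\varepsilon^{1+1/\nu}\le\varepsilon^{5/2}$, that is, when $\nu\le2/3$.

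The determinant estimate in Lemma 3.1 is a standard device from space dilation methods [16] and online regression [1]. Prescribing the iterates first and interpolating a function afterwards is a known way to build counterexamples [3, 13]. Convergence and failure of BFGS on nonsmooth convex functions are studied in [18]. The constant 2/3 known for affine scaling [17] is a step length and plays no role here.

Section 2 recalls the algorithm, and Section 3 bounds the number of null steps for an arbitrary convex function. Convergence is proved in Section 4 and failure in Section 5. Section 6 lists what remains open.

## 2 The feasible directions cutting plane algorithm

Write $p=(x,z)$, let $e=(0,1)\in\mathbb R^n\times\mathbb R$, and let $\|v\|_M^2=v^TMv$. A point $y_i$ and a subgradient $g_i\in\partial f(y_i)$ define a cutting plane with normal and slack

$$a_i=(g_i,-1),\qquad s_i=z-f(y_i)-g_i^T(x-y_i)\ \ge\ z-f(x).$$

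Its slack at $p+d$ is $s_i-a_i^Td$. Eliminating the multipliers from the systems (13)–(16) of [8] gives the following form of the method.

### 2.1 Algorithm FD_NS

**Parameters.** $\xi,\mu\in(0,1)$, $\varphi>0$, $t_{max}>0$.

**Data.** $p^0=(x^0,z^0)$ with $z^0>f(x^0)$. Set $k=0$.

**Step 1)** Choose a symmetric positive definite matrix $B=B^k$. Start with a single plane, at $y_0=x^k$, and choose its weight $\lambda_0>0$.

**Step 2)** With $w_i=\lambda_i/s_i$ and $M=B+\sum_i w_ia_ia_i^T$, solve

$$Md_\alpha=-e,\qquad Md_\beta=-\sum_i w_ia_i .$$

Put $\omega=-e^Td_\alpha$. If $e^Td_\beta\le0$, let $\rho=\varphi\|d_\alpha\|^2$. Otherwise let $\rho=\min\{\varphi\|d_\alpha\|^2,\ (1-\xi)\omega/e^Td_\beta\}$. Set $d=d_\alpha+\rho d_\beta$.

**Step 3)** Let $\tau$ be the largest number in $(0,t_{max}]$ with $\tau a_i^Td\le\mu s_i$ for all $i$. The trial point is $(y,z')=p^k+\tau d$.

**Step 4)** If $z'\le f(y)$, the step is *null*: add a plane at $y$, choose its weight, and go to Step 2. Otherwise the step is *serious*: set $p^{k+1}=(y,z')$, increase $k$, and go to Step 1. □

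The two cases in the rule for $\rho$ are printed in reverse order in Section 3.1 of [8]. We follow Section 2 and Proposition 4.3 of that paper.

**Assumptions**

**Assumption 1.** There are $\sigma_1,\sigma_2>0$ with $\sigma_1I\preceq B^k\preceq\sigma_2I$ for all $k$.

**Assumption 2.** There are $\lambda^I,\lambda^S>0$ such that all weights lie in $[\lambda^I,\lambda^S]$.

**Assumption 3.** The level sets of $f$ are bounded. We write $f^*=\min f$.

**Definitions**

**Definition 1.** A run is *admissible* if it satisfies Assumptions 1 and 2, which are those of Section 4 of [8].

**Definition 2.** For $0<\nu\le1$, we write $f\in C^{1,\nu}$ if $f$ is differentiable and $\nabla f$ is $\nu$-Hölder continuous on bounded sets.

Until the end of Section 4, Assumptions 1–3 are in force. The letters $c,C$ denote positive constants that may depend on $f$, $n$, $p^0$, the parameters and the bounds above, but not on the iteration. We write $A\asymp A'$ if $cA'\le A\le CA'$.

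Put $\hat d=d-\rho e$. Then $a^Td=a^T\hat d-\rho$ for the normal $a$ of any plane.

**Lemma 2.1.** *In every subiteration, $\omega\le C$, $\omega\le\|d_\alpha\|$ and $\rho\asymp\|d_\alpha\|^2$. Moreover,*

$$\|\hat d-d_\alpha\|_M\le C\rho,\qquad \|\hat d\|_M\le C\sqrt\omega,\qquad \|\hat d\|\le C\|d_\alpha\|,$$

$$\tau\ge c\,\omega,\qquad e^Td\le-\xi\omega .$$

*All iterates, trial points, normals and slacks are bounded.*

*Proof.* We have $\omega=e^TM^{-1}e=\|d_\alpha\|_M^2$. Hence $\sigma_1\|d_\alpha\|^2\le\omega\le1/\sigma_1$, and $\omega\le\|d_\alpha\|$ by definition.

Since $a_i^Te=-1$, the second system reads $Md_\beta=(M-B)e$. Thus

$$d_\beta=e-M^{-1}Be,\qquad \|M^{-1}Be\|_M^2\le e^TBe\le\sigma_2. \tag{1}$$

So $d_\beta$ is bounded, and $\rho\ge\min\{\varphi\|d_\alpha\|^2,c\,\omega\}\ge c\|d_\alpha\|^2$. The three bounds on $\hat d=d_\alpha-\rho M^{-1}Be$ follow from (1).

Each current plane satisfies $w_i(a_i^T\hat d)^2\le\|\hat d\|_M^2$. Therefore

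$$a_i^Td\le C\sqrt{\omega s_i}-\rho\le C^2\omega s_i/(4\rho),$$

and $\tau\ge\min\{t_{max},c\rho/\omega\}\ge c\,\omega$.

The rule for $\rho$ gives $e^Td\le-\xi\omega$. Hence $f(x^k)<z^k\le z^0$, and the last statement follows from Assumption 3. □

## 3 The number of null steps

No smoothness is needed in this section. Fix an iteration and $\varepsilon\in(0,1/2]$. Suppose that its first $N\ge1$ subiterations are null and have $\omega\ge\varepsilon$.

For $i\ge1$, we attach the index $i$ to the quantities of the $i$th subiteration, which produces plane $i$ if it is null. Thus $M_i=B+\sum_{j<i}w_ja_ja_j^T$. Put $L_i=w_ia_i^TM_i^{-1}a_i$, so that

$$\det M_{i+1}=(1+L_i)\det M_i,\qquad M_i\preceq M_{i+1}\preceq(1+L_i)M_i .$$

A null step means that $\tau_ia_i^Td_i\ge s_i$. Hence $a_i^T\hat d_i\ge\rho_i$, and Lemma 2.1 gives

$$a_i^TM_i^{-1}a_i\ \ge\ c\,\rho_i^2/\omega_i\ \ge\ c\,\varepsilon^3 . \tag{2}$$

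**Lemma 3.1.** $\sum_{i=1}^N\min\{1,L_i\}\le C\log(N/\varepsilon)$.

*Proof.* For $i\ge1$, replace $w_i$ by $\min\{w_i,\varepsilon^{-3}\}$, and call the resulting quantities $\tilde M_i$ and $\tilde L_i$. Since $\tilde M_i\preceq M_i$, (2) gives $\tilde L_i\ge\min\{L_i,c\}$. Since $M_1\succeq\sigma_1I$,

$$\prod_{i=1}^N(1+\tilde L_i)=\frac{\det\tilde M_{N+1}}{\det M_1}\le(1+CN\varepsilon^{-3})^{n+1}.$$

Taking logarithms gives the result. □

The next lemma uses the fact that $\mu<1$. It says that the matrix must change between two null steps with similar slacks and step lengths.

**Lemma 3.2.** *There is $\zeta>1$, depending only on $\mu$, with the following property. If $1\le i<j\le N$ and both $s_j/s_i$ and $\tau_j/\tau_i$ lie in $[1/\zeta,\zeta]$, then*

$$\Lambda:=\sum_{l=i}^j\min\{1,L_l\}\ \ge\ c\sqrt\varepsilon .$$

*Proof.* At trial point $j$ we have $\tau_ja_j^Td_j\ge s_j$ and, by Step 3, $\tau_ja_i^Td_j\le\mu s_i$. At $y_i$, plane $i$ touches $f$, so $\tau_ia_i^Td_i-s_i\ge\tau_ia_j^Td_i-s_j$. Since $(a_j-a_i)^Te=0$, for $\zeta$ close to 1 we obtain

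$$(a_j-a_i)^T(\hat d_j-\hat d_i)\ \ge\ \frac{s_j-\mu s_i}{\tau_j}-\frac{s_j-s_i}{\tau_i}\ \ge\ \frac{(1-\mu)s_i}{2t_{max}} . \tag{3}$$

We may assume that $\Lambda<1$. Then $M_i\preceq M_j\preceq M_{j+1}\preceq(1+2\Lambda)M_i$, and so

$$\|a_i\|_{M_i^{-1}}+\|a_j\|_{M_i^{-1}}\le C\sqrt{\Lambda s_i},\qquad \|(M_i^{-1}-M_j^{-1})e\|_{M_i}\le2\Lambda\sqrt{\omega_i}.$$

By (2) and $\omega_j\le\omega_i$,

$$\rho_i+\rho_j\le C\sqrt{\Lambda s_i\omega_i}. \tag{4}$$

Lemma 2.1 now gives $\|\hat d_j-\hat d_i\|_{M_i}\le2\Lambda\sqrt{\omega_i}+C\sqrt{\Lambda s_i}$. Applying the Cauchy–Schwarz inequality in (3), we get

$$s_i\le C\Lambda^{3/2}\sqrt{s_i\omega_i}+C\Lambda s_i .$$

So either $\Lambda\ge c$, or $s_i\le C\Lambda^3\omega_i$. In the second case, (4) gives $c\,\omega_i^2\le\rho_i\le C\Lambda^2\omega_i$, and thus $\Lambda\ge c\sqrt\varepsilon$. □

**Proposition 3.3.** $N\le C\varepsilon^{-1/2}\log^3(1/\varepsilon)$.

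*Proof.* By (2), a plane with $s_i<\varepsilon^3$ has $L_i\ge c$. By Lemma 3.1 there are at most $C\log(N/\varepsilon)$ such planes.

The other planes have $s_i\in[\varepsilon^3,C]$ and $\tau_i\in[c\varepsilon,t_{max}]$. Divide them into $C\log^2(1/\varepsilon)$ classes, within each of which the slacks and the step lengths vary by a factor of at most $\zeta$. Apply Lemma 3.2 to each pair of consecutive members of a class. Every index occurs in at most two of the resulting sums, so the class has at most $C\varepsilon^{-1/2}\log(N/\varepsilon)$ members.

Thus $N\le C\varepsilon^{-1/2}\log^2(1/\varepsilon)\log(N/\varepsilon)$, which implies the result. □

## 4 Convergence analysis

We show that, away from the optimal value, the null steps cannot make $\omega$ small. We assume one of two conditions.

**(H)** $f\in C^{1,\nu}$ with $\nu>2/3$.

**(L)** For each $\Delta>0$ there is $K$ such that, whenever $f^*+\Delta\le f(x)\le z^0$, some $h$ with $\|h\|\le K$ satisfies

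$$f(x+th)\le f(x)-t+Kt^2\quad\text{for all } |t|\le1 .$$

Condition (L) asks for smoothness along one descent line only. Every norm satisfies it with $h=-x/f(x)$, since $|f(x)-t|\le f(x)-t+t^2/(2f(x))$.

**Lemma 4.1.** *Under (H), every plane satisfies $\|g_i-g_0\|\le Cs_i^{\nu/(1+\nu)}$, and every plane produced by a null step satisfies $s_i\ge c\,\omega_i^3$.*

*Proof.* Plane $i$ lies below $f$. Hence, for $\|u\|\le1$,

$$(g_i-g_0)^Tu\le s_i+C\|u\|^{1+\nu}.$$

Take $u$ in the direction of $g_i-g_0$, with length $\min\{1,s_i^{1/(1+\nu)}\}$. Since the slacks are bounded, this proves the first claim. In particular, $\|g_i-g_0\|\le Cs_i^{1/3}$.

In the subiteration that produces plane $i$, we use $s_0\le s_i$ to get

$$c\|d_\alpha\|^2\le\rho\le(a_i-a_0)^T\hat d+a_0^T\hat d\le Cs_i^{1/3}\|d_\alpha\|+C\sqrt{s_i\omega}.$$

One of the last two terms is at least $c\|d_\alpha\|^2/2$. Since $\|d_\alpha\|\ge\omega$, either case gives $s_i\ge c\,\omega^3$. □

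**Proposition 4.2.** *Assume (H) or (L). For each $\Delta>0$ there is $\varepsilon>0$ such that $\omega\ge\varepsilon$ throughout every iteration with $z^k\ge f^*+2\Delta$.*

*Proof.* Constants may now depend on $\Delta$. Let $\beta=(1-\nu)/(1+\nu)$ under (H), and $\beta=0$ under (L). In both cases $\beta<1/5$. We first find a vector $v$ with

$$e^Tv=-1,\quad \|v\|\le C,\quad w_0(a_0^Tv)^2\le C,\quad w_i(a_i^Tv)^2\le Cs_i^{-\beta}\ \ (i\ge1). \tag{5}$$

If $s_0\ge\Delta$, take $v=-e$. Otherwise $f(x^k)\ge f^*+\Delta$, and we take $v=(h,-1)$ as follows.

- Under (H), convexity and Assumption 3 give $\|g_0\|\ge c$. With $h=-g_0/\|g_0\|^2$ we have $a_i^Tv=(g_i-g_0)^Th$, and Lemma 4.1 gives (5).
- Under (L), take the vector $h$ of that condition. Then $t\,a_i^Tv\le s_i+Kt^2$ for $|t|\le1$, so $(a_i^Tv)^2\le Cs_i$ for all $i\ge0$.

Suppose that the first $N\ge0$ subiterations are null and have $\omega\ge\varepsilon$. We claim that

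$$\sum_{i=1}^Ns_i^{-\beta}\le C\varepsilon^{-(1+5\beta)/2}\log^3(1/\varepsilon). \tag{6}$$

Under (L), this is Proposition 3.3. Under (H), that proposition bounds the contribution of the planes with $s_i\ge\varepsilon^{5/2}$. The remaining planes have $c\varepsilon^3\le s_i<\varepsilon^{5/2}$ by Lemma 4.1. For them, (2) gives $\min\{1,L_i\}\ge c\varepsilon^3/s_i$. Hence

$$s_i^{-\beta}\le C\varepsilon^{-3}s_i^{1-\beta}\min\{1,L_i\}\le C\varepsilon^{-(1+5\beta)/2}\min\{1,L_i\},$$

and Lemma 3.1 completes the proof of (6).

By the Cauchy–Schwarz inequality, $1=(e^Tv)^2\le\omega_{N+1}\,v^TM_{N+1}v$. So (5) and (6) give

$$1/\omega_{N+1}\le C\varepsilon^{-(1+5\beta)/2}\log^3(1/\varepsilon).$$

Since $\beta<1/5$, we can fix $\varepsilon$ so small that the right side is at most $1/\varepsilon$. The result follows by induction on $N$. □

**Theorem 4.3.** *Let $f$ be convex with bounded level sets, and assume (H) or (L). In every admissible run of FD_NS, each iteration has finitely many null steps, $z^k\to f^*$, $f(x^k)\to f^*$, and every accumulation point of $\{x^k\}$ solves (P).*

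*Proof.* Fix $\Delta>0$. By Propositions 4.2 and 3.3, an iteration with $z^k\ge f^*+2\Delta$ ends in a serious step. This applies to every iteration for some $\Delta$, since $z^k>f^*$.

By Lemma 2.1, the serious step lowers $z$ by at least $\xi\tau\omega\ge c\varepsilon^2$, where $\varepsilon$ does not depend on $k$. So only finitely many iterations have $z^k\ge f^*+2\Delta$. The remaining claims follow from $f^*\le f(x^k)<z^k$. □

## 5 Failure below the exponent 2/3

We first design an infinite sequence of null steps whose directions tend to zero. We then make each iteration follow a longer piece of this sequence and finish with a very short serious step. Finally, we show that all the planes used are tangent to one smooth convex function.

Fix $\nu\in(0,2/3)$ and the parameters $\xi,\mu,\varphi,t_{max}$. Choose $\kappa\in(0,1/6)$ and an integer $m$ with

$$\frac{5+14\kappa}{2+4\kappa}\le1+\frac1\nu,\qquad m\ge1+\frac1\kappa. \tag{7}$$

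Put $r=2+5\kappa$ and $\eta=(1-\mu)/4$. Then $\mu':=\mu(1+\eta)/(1-\eta)<1$.

The indices $i,j$ will be at least a large integer $J$. In this section, constants depend only on the numbers just fixed and not on $J$. The symbol $o(1)$ denotes a quantity that tends to zero as $J\to\infty$, uniformly in all indices.

### 5.1 Three known results

**Convex interpolation** (Azagra, Le Gruyer and Mudarra [2]). Let points $y_a\in\mathbb R^n$ and affine functions $F_a$ be given, with $a$ in any index set. Suppose that, for some $c>0$ and all $a,b$,

$$F_a(y_a)-F_b(y_a)\ge c\,\|\nabla F_a-\nabla F_b\|^{1+1/\nu}. \tag{8}$$

Then there is a convex function on $\mathbb R^n$ with $\nu$-Hölder gradient whose tangent plane at each $y_a$ is $F_a$.

**The Kusmin–Landau inequality** [6, Theorem 2.1]. If $\phi'$ is continuous and monotone on an interval and $0<\epsilon\le|\phi'|\le\pi$ there, then the sum of $\exp(\mathrm i\phi(l))$ over the integers $l$ of the interval is $O(1/\epsilon)$.

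**Perron's theorem** [15, Chapter II]. If $\theta_1=1,\theta_2,\dots,\theta_m$ is a basis of a real number field, then $\max_l\operatorname{dist}(N\theta_l,\mathbb Z)\ge c|N|^{-1/(m-1)}$ for all integers $N\ne0$.

We take $\theta_l=2^{(l-1)/m}$. Using the integer $N$ nearest to $t/\pi$, or $l=1$ if that integer is zero, we obtain

$$\max_l\operatorname{dist}(\theta_lt,\pi\mathbb Z)\ge c|t|^{-1/(m-1)}\qquad(|t|\ge1/2). \tag{9}$$

### 5.2 A sequence of directions and planes

Define

$$u_j=j^{-r-\kappa},\qquad v_j=j^{-r},\qquad \gamma_j=v_j^2/u_j=j^{-2-4\kappa},$$

$$\bar s_j=j^{-1-4\kappa}v_j^2=j^{-5-14\kappa},\qquad \rho_j=\varphi(1+\eta)v_j^2,\qquad R_j=(\eta v_j^2-2u_j^2)^{1/2}.$$

By (7),

$$\bar s_j\ge\gamma_j^{1+1/\nu}. \tag{10}$$

Identify $\mathbb C^m$ with $\mathbb R^{2m}$. For $t>0$, let $U_t$ be the unit vector with components $m^{-1/2}\exp(\mathrm i\theta_lt^{1-\kappa})$, $l=1,\dots,m$. The prescribed directions are

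$$q_j=\big(u_j,\ v_j,\ (-1)^jR_jU_j\big)\in\mathbb R^{2m+2}.$$

The last block changes sign at every step and rotates slowly. Its length is chosen so that

$$\varphi(\|q_j\|^2+u_j^2)=\rho_j. \tag{11}$$

To find planes that produce these directions, we run the symmetric rank-one update backwards from infinity. Put

$$D_j=q_j-q_{j+1},\qquad P_j=\sum_{i\ge j}\frac{D_iD_i^T}{u_i-u_{i+1}}.$$

The terms of the series are $O(i^{-1-4\kappa})$, so it converges. Let $e_1,e_2$ be the first two coordinate vectors. Telescoping gives $P_je_1=q_j$.

**Lemma 5.1.** *For large $J$, the matrix $P_j$ is positive definite. The vector $\bar b_j=P_j^{-1}D_j/(u_j-u_{j+1})$ satisfies $\bar b_j^Tq_j=1$ and*

$$\bar b_j=\left(\frac{r/\kappa+O(1/j)}{u_j},\ \ \frac{1-r/\kappa+O(1/j)}{v_j},\ \ \frac{(-1)^j\zeta_j}{jv_j}V_j\right), \tag{12}$$

*where $\zeta_j\asymp1$ and $V_j=U_{j+1/2}+O(j^{-2\kappa})$.*

*Proof.* Let $S_j=\operatorname{diag}(u_j,v_j,jv_jI)$ and $\bar P_j=u_jS_j^{-1}P_jS_j^{-1}$. We estimate the blocks of $\bar P_j$.

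*The leading $2\times2$ block.* Its first row comes from $P_je_1=q_j$. Comparing the remaining sum with an integral shows that the block is $Q+O(1/j)$, where

$$Q=\begin{pmatrix}1&1\\1&r^2/(r^2-\kappa^2)\end{pmatrix}\succ0 .$$

*The off-diagonal block.* Let $Z_i=(-1)^iR_iU_i$. The two rows of this block in $P_j$ are $Z_j$ and $\sum_{i\ge j}c_i(Z_i-Z_{i+1})$, where $c_i=(v_i-v_{i+1})/(u_i-u_{i+1})$. We have $c_i=O(i^\kappa)$ and $c_{i+1}-c_i=O(i^{\kappa-1})$, so summation by parts bounds the second row by $C\gamma_j$. After scaling, both rows are $O(1/j)$.

*The last block.* We have

$$Z_i-Z_{i+1}=2(-1)^iR_i\big(U_{i+1/2}+O(i^{-2\kappa})\big).$$

So the block equals

$$j^{4\kappa}\sum_{i\ge j}W_i\big(U_{i+1/2}U_{i+1/2}^T+O(i^{-2\kappa})\big),\qquad W_i=\frac{4R_i^2}{u_i-u_{i+1}}\asymp i^{-1-4\kappa}.$$

The entries of $U_tU_t^T-I/(2m)$ are fixed linear combinations of functions $\exp(\mathrm i\theta t^{1-\kappa})$ with $\theta\neq0$. By the Kusmin–Landau inequality, their sums over $t=j+\frac12,\dots,l+\frac12$ are $O(l^\kappa)$. Since $W_{l+1}-W_l=O(W_l/l)$, summation by parts shows that they contribute $O(j^{\kappa-1})$ to the block. The block is therefore $\pi_jI+O(j^{-2\kappa})$ with $\pi_j\asymp1$.

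It follows that $\bar P_j$ is positive definite. Its inverse has diagonal blocks $Q^{-1}+O(1/j)$ and $\pi_j^{-1}I+O(j^{-2\kappa})$, and off-diagonal block $O(1/j)$. Moreover,

$$\bar b_j=S_j^{-1}\bar P_j^{-1}\left(1,\ \ \frac r{r+\kappa}+O(1/j),\ \ \frac{2(-1)^jR_j}{(r+\kappa)v_j}\big(U_{j+1/2}+O(j^{-2\kappa})\big)\right).$$

Since $Q$ maps $(r/\kappa,\,1-r/\kappa)$ to $(1,\,r/(r+\kappa))$, this proves (12). Finally, $P_j^{-1}q_j=e_1$ gives $\bar b_j^Tq_j=1$. □

The gradients of our planes will differ from the gradient at the iterate by

$$b_j=\rho_j(1+j^{-1-3\kappa})\,\bar b_j .$$

Part (i) below says that the direction $q_i$, deflected upwards by $\rho_i$, runs into plane $i$ and into no other plane.

**Proposition 5.2.** *For large $J$, the following hold.*

*(i) $b_i^Tq_i=\rho_i(1+i^{-1-3\kappa})$, and $b_j^Tq_i\le\rho_i(1-c\,i^{-1-2\kappa})$ for all $j\ne i$.*

*(ii) $\|b_j\|\le C\gamma_j$, $\ b_j^Tq_{j+1}=(1+o(1))\rho_{j+1}$, and $|b_j^Tq_i|\le Cv_jv_i$ for $j\le i$.*

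*(iii) $P_{j+1}^{-1}=P_j^{-1}+\bar w_jb_jb_j^T$, where $\bar w_j\asymp1/\bar s_j$ and $\bar w_jb_j^TP_jb_j=o(1)$.*

*Proof.* By (12), $\bar b_j^TD_j=O(1/j)$. Together with (12), this gives (ii). The Sherman–Morrison formula gives

$$P_{j+1}^{-1}-P_j^{-1}=\frac{u_j-u_{j+1}}{1-\bar b_j^TD_j}\,\bar b_j\bar b_j^T .$$

Hence $\bar w_j\asymp u_j/(jv_j^4)=1/\bar s_j$ and $\bar w_jb_j^TP_jb_j=\bar b_j^TD_j/(1-\bar b_j^TD_j)$. This proves (iii).

The equality in (i) is clear. For $i\ne j$, write

$$b_j^Tq_i=\rho_i(1+j^{-1-3\kappa})(1-G),\qquad G=\bar b_j^T\big(q_j-(v_j/v_i)^2q_i\big).$$

It suffices to prove that

$$G\ge c\min\{i,j\}^{-1-2\kappa}. \tag{13}$$

Let $T=i/j$ and $U'=(-1)^{i-j}U_i$. We have $T^rR_i/v_i-R_j/v_j=O(|T^r-1|)$. So (12) gives

$$G=\Phi(T)+\frac{\zeta_jR_j}{jv_j}\,V_j^T(U_j-U')+O\!\left(\frac{|T^r-1|}{j}\right), \tag{14}$$

where

$$\Phi(T)=\frac r\kappa(1-T^{r-\kappa})-\frac{r-\kappa}\kappa(1-T^r).$$

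Here $\Phi(1)=0$, $\Phi''(1)>0$, and $\Phi'(T)$ has the sign of $T-1$. Since $\Phi$ grows like $T^r$ at infinity,

$$\Phi(T)\ge c\min\{(T-1)^2,1\}\max\{1,T^r\}.$$

If $|T-1|\ge j^{-1/3}$, then $\Phi(T)$ dominates the other terms of (14), which are $O(\max\{1,T^r\}/j)$. This gives $G\ge c$ for $i<j/2$ and $G\ge cj^{-2/3}$ otherwise, so (13) holds.

Now let $|T-1|<j^{-1/3}$. Put $\phi_j=\|U_{j+1}-U_j\|\asymp j^{-\kappa}$ and $t=i^{1-\kappa}-j^{1-\kappa}$, so that $|t|\le j^{2/3}$. We claim that

$$\|U_j-U'\|\ge(2-o(1))\phi_j .$$

There are three cases.

- If $|t|\le1/2$ and $i-j$ is odd, the norm exceeds 1.
- If $|t|\le1/2$ and $i-j$ is even, the norm is an increasing function of $|t|$. The claim follows from $|i-j|\ge2$.
- If $|t|>1/2$, then (9) and (7) bound the norm below by $cj^{-2\kappa/3}$.

Since $U_j$ and $U'$ are unit vectors and $\|V_j-U_j\|=(\frac12+o(1))\phi_j$,

$$V_j^T(U_j-U')\ge\|U_j-U'\|\left(\tfrac12\|U_j-U'\|-\|V_j-U_j\|\right)\ge(1-o(1))\phi_j^2 .$$

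Thus (14) gives $G\ge cj^{-1-2\kappa}-Cj^{-4/3}$. As $\kappa<1/6$, this proves (13). □

### 5.3 Construction of the run

We need a formula for the search direction when $B=\operatorname{diag}(B',1)$. Let $\tilde d=-(M-ee^T)^{-1}e$ and $u=-e^T\tilde d$. Then $d_\alpha=\tilde d/(1+u)$, and $d_\beta=e+d_\alpha$ by (1). If $\varphi\|\tilde d\|^2\le(1-\xi)u$, Step 2 selects $\rho=\varphi\|d_\alpha\|^2\le u$, and therefore

$$d=(1+O(u))(\tilde d+\tilde\rho e),\qquad \tilde\rho=(1+O(u))\,\varphi\|\tilde d\|^2 . \tag{15}$$

The vector $\tilde d$ minimizes $e^Tv+\frac12v^T(M-ee^T)v$. Let $w_0\to\infty$ with the other $w_i$ fixed. In the limit the constraint $a_0^Tv=0$ is imposed, so

$$\tilde d\to(q,\,g_0^Tq),\qquad q=-\Big(B'+\sum_{i\ge1}w_i(g_i-g_0)(g_i-g_0)^T\Big)^{-1}g_0 . \tag{16}$$

Formula (16) may be evaluated in any linear coordinates on $\mathbb R^n$.

**The planes.** Let $n=2m+3$ and $x=(x',x'')\in\mathbb R^{2m+2}\times\mathbb R$. Iteration $k$ uses an affine function $\psi_k$ of one variable and the coordinates

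$$Y=x''/\sqrt\eta,\qquad X=x'-\psi_k(Y)e_1-Ye_2 .$$

Let $(X^k,Y^k)$ be these coordinates of $x^k$. For an integer $N_k$, define

$$F_j^k(x)=-X_1+b_j^TX-\beta_j+\chi_j^k(Y-Y^k),\qquad j\in\{J,\dots,N_k\}\cup\{\infty\}.$$

Here $b_\infty$, $\beta_\infty$ and $\bar s_\infty$ are zero. We put $\chi_j^k=\rho_j/v_j$ for $j=N_k$, and $\chi_j^k=0$ otherwise.

For now, these planes are answers that we supply to the algorithm. At $x^k$ we supply $F_\infty^k$. At the successive trial points we supply $F_J^k,\dots,F_{N_k}^k$. The next trial point is taken as $p^{k+1}$.

**The order of the choices.** Set $N_{-1}=J-1$. At the start of iteration $k$, choose $N_k$ much larger than $N_{k-1}$, and then choose a very small $\delta_k>0$. For $k=0$, take $x^0=0$, $z^0=\delta_0$ and $\psi_0=0$. For $k\ge1$, put

$$h_{k-1}=z^k-F_\infty^{k-1}(x^k)-\delta_k,$$

$$\psi_k(Y)=\psi_{k-1}(Y)+h_{k-1}-C_1\gamma_{N_{k-1}}(Y-Y^k). \tag{17}$$

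The constant $C_1\ge1$ is specified in Proposition 5.4 and is fixed before $J$. Thus the slopes of all $\psi_k$ are $o(1)$. By construction, $z^k-F_\infty^k(x^k)=\delta_k>0$, so the step that produced $p^k$ is serious.

The slack of $F_j^k$ at $p^k$ is $\delta_k+\varepsilon_j^k$, where $\varepsilon_j^k=\beta_j-b_j^TX^k$. For the new indices $N_{k-1}<j\le N_k$, we fix $\beta_j$ once and for all by requiring $\varepsilon_j^k=\bar s_j$.

**The weights and matrices.** The plane $F_\infty^k$ has weight 1. The plane $F_j^k$ has weight $\bar w_j(\delta_k+\varepsilon_j^k)$, so its coefficient in $M$ is $\bar w_j$. The matrix $B^k$ represents the quadratic form $X^TP_J^{-1}X+Y^2+z^2$ on displacements, in the coordinates of iteration $k$.

**Proposition 5.3.** *For large $J$, the numbers $N_k$ and $\delta_k$ can be chosen so that the following hold for all $k$, with constants independent of $C_1$.*

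*(a) $c_0\bar s_j\le\varepsilon_j^k\le C_0\bar s_j$ for $J\le j\le N_k$.*

*(b) For $J\le i\le N_k$, the trial point at which $F_i^k$ is supplied gives a null step. It has coordinates $(X^k+E_i^k,Y^k)$, where*

$$(b_i-b_j)^TE_i^k\ge(C_0+1)\bar s_i\quad\text{for all } j\ne i,\ J\le j\le\infty .$$

*(c) With $\Delta_k=Y^k-Y^{k+1}$ and $N=N_k$,*

$$\Delta_k\asymp\bar s_N/v_N,\qquad h_k\asymp\bar s_N,\qquad \|X^{k+1}-X^k\|\le C\Delta_k,\qquad \Delta_{k+1}\le\Delta_k/2 .$$

*Proof.* We use induction on $k$, and assume (a) at iteration $k$. We compute in the limit $\delta_k\to0$. There are finitely many subiterations and the $b_j$ are bounded, so the estimates persist for small positive $\delta_k$.

*The null steps.* Suppose that $F_\infty^k$ and $F_J^k,\dots,F_{i-1}^k$ are present, with $i\le N$. Neither these planes nor $B^k$ couple $Y$ with the other variables. Hence the direction has no $Y$-component, even when $\delta_k>0$.

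By (16) and Proposition 5.2(iii), $\tilde d$ has $X$-component $P_ie_1=q_i$ and $z$-component $-u_i$. By (11), $\varphi\|\tilde d\|^2=\rho_i=o(u_i)$. So (15) applies, with $\tilde\rho=\rho_i(1+O(u_i))$.

Along $\tilde d+\tilde\rho e$, the slack of $F_j^k$ decreases at the rate $b_j^Tq_i-\tilde\rho$. By Proposition 5.2(i), this rate is negative for every plane present. Therefore $\tau=t_{max}$ and $E_i^k=(t_{max}+o(1))q_i$.

The step lowers the slack of $F_i^k$ by at least $c\rho_ii^{-1-3\kappa}\asymp i^\kappa\bar s_i$. This exceeds $C_0\bar s_i$, so the step is null. Similarly, $(b_i-b_j)^TE_i^k\ge c\,i^{2\kappa}\bar s_i$ for $j\ne i$. This proves (b).

*The serious step.* The last plane $F_N^k$ has the additional slope $\chi=\rho_N/v_N$ in $Y$, and $\bar w_N\chi^2\asymp N^{1+4\kappa}$. Put

$$\vartheta=\frac{1+\bar w_Nb_N^TP_Nb_N}{1+\bar w_Nb_N^TP_Nb_N+\bar w_N\chi^2}=o(1).$$

By (16) and the Sherman–Morrison formula, the new $\tilde d$ has $X$-component and $Y$-component

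$$q'=(1-\vartheta)q_N+\vartheta q_{N+1},\qquad -(1-\vartheta)\,b_N^Tq_N/\chi=-(1+o(1))v_N .$$

Its $z$-component is $-(1+o(1))u_N$.

In the original coordinates, the $Y$-component cancels the second component of $q'$ up to $o(v_N)$. The first component of $x'$ is also $o(v_N)$. The last block of $x'$ and the coordinate $x''$ each contribute $(\eta+o(1))v_N^2$ to $\|\tilde d\|^2$. So (15) applies, with

$$\tilde\rho=\Big(\frac{2\eta}{1+\eta}+o(1)\Big)\rho_N .$$

The deflection has dropped, and the earlier planes now limit the step. Indeed, Proposition 5.2 gives $b_j^Tq'\le\rho_N$ for $j<N$, and $b_{N-1}^Tq'=(1+o(1))\rho_N$. The normals of $F_\infty^k$ and $F_N^k$ have inner product $o(\rho_N)$ with $\tilde d$, so these two planes do not limit the step.

For large $N_k$, every plane with $j<N$ has slack at least $\bar s_N$, and plane $N-1$ has slack $(1+o(1))\bar s_N$. Step 3 therefore gives the step $t(\tilde d+\tilde\rho e)$ with

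$$t=(\mu'+o(1))\,\bar s_N/\rho_N .$$

Hence $\Delta_k\asymp tv_N\asymp\bar s_N/v_N$. For small $\delta_{k+1}$, also $h_k\asymp t\tilde\rho\asymp\bar s_N$. Finally,

$$X^{k+1}=X^k+tq'-h_ke_1 . \tag{18}$$

This proves (c), provided that $N_{k+1}$ is large.

*The slacks at the next iterate.* Let $N_{k-1}<j\le N$. Proposition 5.2 and the monotonicity of $\bar s_j/v_j$ give

$$-C\bar s_j\le t\,b_j^Tq'\le(\mu'+o(1))\bar s_j,\qquad h_k\|b_j\|=o(\bar s_j).$$

By (18),

$$\tfrac12(1-\mu')\bar s_j\le\varepsilon_j^{k+1}\le C'\bar s_j,$$

where $C'$ does not depend on $c_0$ or $C_0$.

A later iteration $l$ changes $\varepsilon_j$ by at most $C\Delta_l$. We choose $N_l$ so large that this is below $2^{-l-2}(1-\mu')\bar s_{N_{l-1}}$. Then (a) holds at all iterations with $c_0=(1-\mu')/4$ and $C_0=C'+1$. □

It remains to show that our answers come from a convex function.

**Proposition 5.4.** *If $C_1$ is large enough, the planes $F_i^k$ and the points at which they are supplied satisfy (8).*

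*Proof.* Let $y$ be the point at which $F_i^k$ is supplied, and put $E_\infty^k=0$. For any plane $F_j^{k'}$ we have $F_i^k(y)-F_j^{k'}(y)=G_1+G_2$, where

$$G_1=(b_i-b_j)^TE_i^k-\varepsilon_i^k+\varepsilon_j^k,$$

$$G_2=(1-e_1^Tb_j)(\psi_k-\psi_{k'})(Y^k)-\chi_j^{k'}(Y^k-Y^{k'}).$$

If $i=j$, then $G_1=0$. Otherwise Proposition 5.3(a) and (b) give $G_1\ge\bar s_i+\varepsilon_j^k$.

If $j\le N_k$ or $j=\infty$, then $\varepsilon_j^k\ge c_0\bar s_j$. The remaining case is $N_k<j<\infty$, which requires $k'>k$. In that case $\varepsilon_j^l=\bar s_j$ for some $l>k$, and so

$$\varepsilon_j^k\ge\bar s_j-\|b_j\|\,\|X^l-X^k\|\ge\bar s_j-C_2\gamma_{N_k}\Delta_k, \tag{19}$$

with $C_2$ independent of $C_1$.

We turn to $G_2$, noting that $1-e_1^Tb_j\ge1/2$.

- If $k'=k$, then $G_2=0$.
- If $k'<k$, then (17) gives $(\psi_k-\psi_{k'})(Y^k)\ge h_{k'}$. Also $Y^k<Y^{k'}$. Hence $G_2\ge c\,\bar s_{N_{k'}}$.
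- If $k'>k$, we use $h_l=o(\gamma_{N_l}\Delta_l)$ in (17) to obtain
$$(\psi_k-\psi_{k'})(Y^k)=\sum_{l=k}^{k'-1}\big[C_1\gamma_{N_l}(Y^k-Y^{l+1})-h_l\big]\ge\tfrac12C_1\gamma_{N_k}\Delta_k .$$
The last term of $G_2$ is $O(v_{N_k}\Delta_k)=o(\gamma_{N_k}\Delta_k)$. With $C_1=8(C_2+1)$ we get $G_2\ge(C_2+1)\gamma_{N_k}\Delta_k$. This covers the loss in (19) and leaves at least $c\,\bar s_{N_k}$.

In all cases,

$$G_1+G_2\ge c\left(\mathbf 1_{i\ne j}\,\bar s_{\min\{i,j\}}+\mathbf 1_{k\ne k'}\,\bar s_{N_{\min\{k,k'\}}}\right).$$

On the other hand, Proposition 5.2(ii), formula (17) and $\chi_j^k\le C\gamma_{N_k}$ give

$$\|\nabla F_i^k-\nabla F_j^{k'}\|\le C\left(\mathbf 1_{i\ne j}\,\gamma_{\min\{i,j\}}+\mathbf 1_{k\ne k'}\,\gamma_{N_{\min\{k,k'\}}}\right).$$

Now (8) follows from (10). □

**Theorem 5.5.** *Let $0<\nu<2/3$, and let $\xi,\mu\in(0,1)$ and $\varphi,t_{max}>0$ be arbitrary. There are a dimension $n$, a convex function $f\in C^{1,\nu}$ on $\mathbb R^n$ with bounded level sets, and an admissible run of FD_NS such that $x^k\to\bar x$ and $\nabla f(\bar x)\ne0$. The directions of the serious steps tend to zero.*

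*Proof.* By Proposition 5.4 and convex interpolation, there is a convex function in $C^{1,\nu}$ with the prescribed tangent planes. All prescribed points lie in a ball of some radius $R\ge1$ about the origin. Adding $\max\{0,\|x\|-R\}^{1+\nu}$ keeps these planes and makes the level sets bounded. Call the resulting function $f$. The sequence constructed above is a run of FD_NS on $f$.

Assumption 1 holds because the slopes of the $\psi_k$ are bounded. Assumption 2 follows from Propositions 5.2(iii) and 5.3(a).

The direction of the serious step in iteration $k$ has length $O(v_{N_k})$, and the step itself has length $O(\Delta_k)$. Since $\sum_k\Delta_k<\infty$, the iterates converge to a point $\bar x$. The first component of $\nabla f(x^k)=\nabla F_\infty^k$ equals $-1$ for every $k$, so $\nabla f(\bar x)\ne0$. □

This run does not satisfy the uniform nonsingularity assumption of [8], so the theorem shows that the assumption cannot be dropped for $\nu<2/3$. It also shows that the stopping test on $\|d^k\|$ can succeed, at every tolerance, near a point that is not optimal.

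In iteration $k$ the run makes $N_k-J+1$ null steps with $\omega\ge cN_k^{-2-6\kappa}$. Since $\kappa$ can be arbitrarily small, the exponent $1/2$ in Proposition 3.3 cannot be replaced by a smaller one that is valid in all dimensions.

## 6 Conclusions

For convex functions with bounded level sets, the critical Hölder exponent for convergence of all admissible runs of FD_NS, in all dimensions, is 2/3. Above it, no assumption on the linear systems is needed. Below it, many nearly parallel planes can stop the algorithm at a point where the function is differentiable and its gradient is nonzero.

Three questions are not settled here. The first is the endpoint $\nu=2/3$, where our proof loses logarithmic factors. The second is the threshold in a fixed dimension, since the dimension of our example grows as $\nu$ approaches 2/3. The third is the threshold for one fixed choice of weights and matrices, such as $\lambda_i=1$ and $B^k=I$. By Theorem 4.3, neither of these two thresholds exceeds 2/3.
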